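# A Square-Root Law for Synaptic Delays: ANN-to-SNN Conversion Beyond Exact Spike Timing

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast conversions of artificial neural networks (ANNs) into spiking neural networks (SNNs) weight each spike by its time step. This lets a neuron (i) gain up to one bit of precision per step and (ii) decode a weighted sum of many inputs from a single current. It also presupposes that spikes arrive on time. We determine what is possible when each synapse has its own fixed, uncompensated delay or time course of up to $\Delta$ steps. Up to factors polylogarithmic in $\Delta$, the optimal number of steps for converting a normalized depth-$L$ network to error $\varepsilon$ is
$$L\Delta+\sqrt{\Delta}\,\log(1/\varepsilon).$$
A bit of precision therefore costs about $\sqrt\Delta$ steps, although arrival times are uncertain by $\Delta$. For $b$-bit spikes with $b\le\Delta$, it costs about $\sqrt{\Delta/b}$ steps. The lower bound holds for all neuron models and neural codes, including randomized ones designed with full knowledge of the delays. The upper bound is attained by deterministic neurons that know nothing about the delays except $\Delta$ and that support every Lipschitz nonlinearity.

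## 1. Introduction

Whether neurons should communicate through spike counts or spike times is a basic question in neuroscience and neuromorphic computing. ANN-to-SNN conversion makes it quantitative. Rate coding needs about $1/\varepsilon$ steps to reach error $\varepsilon$ (Rueckauer et al., 2017), whereas time-weighted spikes need only about $\log(1/\varepsilon)$ (Kim et al., 2018). Oh & Lee (2024) placed both in one framework, in which a neuron is an optimizer and its neural code is a step size schedule. Their sign gradient descent (signGD) neuron uses this freedom to convert networks with nonlinearities other than ReLU.

A schedule is meaningful only if sender and receiver agree on the time of each spike. Under an exponential schedule $\eta(t)=\eta(0)\gamma^t$, a delay of $d$ steps multiplies every spike by $\gamma^d$, and the resulting error never vanishes. Yet axonal delays vary widely between connections, even when each is reproducible (Swadlow, 1985; Izhikevich, 2006). Delays are also physical properties of some neuromorphic circuits (Oliveira Gomes & Rontani, 2026). A neuron receives only the sum of its delayed inputs, so in general it cannot realign them.

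Short of calibrating every synapse, the evident remedy is to count spikes in bins of width about $\Delta$. This costs about $\Delta/\log\Delta$ steps per bit. It is natural to expect that timing finer than a bin is lost.

We show that the true cost is $\sqrt\Delta$ steps per bit, up to logarithmic factors. Our contributions are (i) a lower bound for all neuron models, proved on a single small network with excitatory synapses (Theorem 4.2), (ii) an extension of signGD-based dynamics whose spike trains do not depend on the delays (Theorem 5.3), and (iii) two codes for this dynamics, one explicit and one slightly faster (Theorems 5.4 and 5.5). Together they give the optimal latency as a function of depth, delay, spike size and precision (Theorem 6.1).

## 2. Related Works

**ANN-to-SNN conversion.** Conversion has been accelerated by weighted spikes (Kim et al., 2018), few-spike neurons (Stöckl & Maass, 2021), signed schedule coding (Oh & Lee, 2024), and differential or predictive coding (Huang et al., 2025; Liu et al., 2026). These methods work with aligned time steps. Oh & Lee (2026) study leaky neurons with a constant step size, which track changing inputs up to a nonzero error. We keep the linear, time-scheduled integration of the signGD neuron and ask which schedules survive delays. Our pipelining across layers is the standard device of on-line arithmetic (Trivedi & Ercegovac, 1977).

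**Computing sums without synchronization.** Recovering a sum from superposed signals is computation over a multiple-access channel (Nazer & Gastpar, 2007). Asynchronous schemes use signal energy (Goldenbaum & Stańczak, 2013) or equalization (Najafi et al., 2013). The closest delay-tolerant code is sigma-delta modulation, whose output can be read at any time offset. The modulators of Güntürk (2003) can be tuned to give error $2^{-\Omega(\sqrt T)}$ on a constant input from a window of $T$ steps. The resulting latency $O(\Delta+\log^2(1/\varepsilon))$ agrees with our law while $\log(1/\varepsilon)\lesssim\sqrt\Delta$, but is quadratic in the precision beyond that. We know of no earlier determination of the optimal exponential rate.

**Mathematical tools.** Words with equal low-order moments are the subject of the Prouhet–Tarry–Escott problem and of spectral-null codes (Roth et al., 1994). Lemma 4.1(a) is due to Borwein, Erdélyi & Kós (1999), and we include a standard proof. Our lower bound uses successive cancellation, as in converses for interference channels (Sato, 1981). Etkin & Ordentlich (2009) showed that arithmetic structure can limit such channels. Residue number systems have been proposed as neural codes for position (Fiete et al., 2008).

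## 3. Preliminaries

Logarithms are to base 2, and $c,C$ denote positive absolute constants. We fix integers $1\le b\le\Delta$ and write
$$n=\Delta+1,\qquad \ell=\lceil\log n\rceil .$$

An ANN has inputs in $[0,1]$, $L$ hidden layers and an affine output layer. A hidden unit computes $a=f(p)$, where $p$ consists of one or more affine functions of the previous layer. The network has *gain* $\Gamma\ge1$ if every unit and output is a $\Gamma$-Lipschitz function of the previous layer in the maximum norm. It has *range* $R\ge1$ if $|a|\le R$ for all units and inputs. It is *normalized* if $\Gamma=R=1$. After clipping operands to their ranges, GELU, max pooling, products, softmax and layer normalization with a positive stabilizer all have finite gain.

A spike $s(t)$ takes values in $\{0,\dots,2^b-1\}$ and vanishes for $t<0$. Binary spikes are the case $b=1$. A synapse of ANN weight $w$ has a *kernel*
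$$\kappa(z)=\sum_{d=0}^{\Delta}\kappa[d]\,z^d,\qquad \kappa(1)=w .$$
A pure delay is $\kappa(z)=wz^d$. General kernels also describe fractional delays and finite synaptic time courses. For each operand, a neuron receives the current
$$I(t)=\sum_i\sum_{d=0}^{\Delta}\kappa_i[d]\,s_i(t-d).\tag{1}$$

A *conversion* keeps the synapses and replaces each unit by a neuron. The spike of a neuron at time $t$ may be any function of $t$, its currents up to time $t$, and a random seed shared by the network. First-layer neurons receive their operands $p$ directly. Each output unit returns any function of the seed and its current at times $0,\dots,T-1$. All these functions may differ between units and may depend on all weights and kernels.

The conversion has *error $\varepsilon$ in $T$ steps* if, for every input, each output is within $\varepsilon$ of its ANN value with probability at least $2/3$. The *optimal latency* $T^*(L,\varepsilon)$ is the least $T$ for which every normalized depth-$L$ network, with every choice of kernels, has such a conversion.

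## 4. Polynomial Model of Delayed Synapses

In this section we limit the speed of every neuron model by treating spike trains as polynomials. All proofs are in Appendix B.

### 4.1. Theoretical Analysis

A *$(\nu,\beta)$-word* is a sequence $u\in\{0,\dots,2^\beta-1\}^\nu$. Its moments
$$\mu_j(u)=\sum_{t=0}^{\nu-1}u_t\binom tj$$
are the Taylor coefficients of $\sum_tu_tz^t$ at $z=1$. A *moment family* is a set of words that, for some $m$, share $\mu_0,\dots,\mu_{m-1}$ and have pairwise distinct $\mu_m$. Let $2^{\Lambda(\nu,\beta)}$ be the largest size of a moment family. The *order* of a nonzero polynomial is the multiplicity of its zero at $z=1$.

**Lemma 4.1.** *Let $\nu,\beta\ge1$ be integers. Consider the nonzero integer polynomials of degree less than $\nu$ whose coefficients have absolute value less than $2^\beta$.* (Proof at B.1)

- *(a) Their orders are at most $10\sqrt{\nu\beta}$.*
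- *(b) The number $K$ of distinct orders satisfies $K\,\Lambda(\nu,\beta)\ge\nu\beta$.*
- *(c) The values $\mu_m$ of a largest moment family lie in $\{0,\dots,H-1\}$ for an integer $H$ with*
$$\tfrac1{11}\sqrt{\nu\beta}\ \le\ \Lambda(\nu,\beta)\ \le\ \log H\ \le\ \beta+11\sqrt{\nu\beta}\,\log\nu .$$

Polynomials of distinct orders let us build a network whose outputs can be recovered, one after another, from just two integer sequences and one number. The inputs must then share the limited capacity of those sequences.

**Theorem 4.2.** *Let $\beta=\max(b,\ell)$. There is a normalized ReLU network with one hidden layer, at most $n$ units per layer, and kernels with positive coefficients, such that every conversion with error $\varepsilon$ in $T$ steps satisfies*
$$\log\frac1\varepsilon\ \le\ 42\,\frac{\Lambda(n,\beta)}{n}\,T+30\,\ell\sqrt{n\beta}\ \le\ C\,\ell^{3/2}\sqrt{\frac bn}\;(T+n).\tag{2}$$
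(Proof at B.2)

The network depends only on $\Delta$ and $b$. The same bound applies in two more familiar settings.

**Corollary 4.3.** *Inequality (2) holds in each of the following cases.* (Proof at B.3)

- *(Pure delays) For a fixed normalized network with at most $n^2$ hidden units and only pure delays, it holds for every deterministic conversion that gives identical units identical neurons.*
- *(Schedule codes) It holds whenever trains $s_x$, a schedule $\eta$ and a constant $c_0$ satisfy $\left|\sum_{t<T}\eta(t)s_x(t-d)+c_0-x\right|\le\varepsilon$ for all $x\in[0,1]$ and $0\le d\le\Delta$.*

### 4.2. Interpretation

A delay multiplies a spike train by a power of $z$, while the ANN sees only the value of each kernel at $z=1$. Both of our bounds therefore concern behavior near $z=1$. The $n$ bits of a binary word are spread over about $\sqrt n$ moments, with about $\sqrt n$ bits in each. A delay mixes every moment into the higher ones, so only the lowest moment that varies is preserved. This is the source of the square root.

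It matters that the delays are fixed. If each spike could be delayed separately, an adversary could move all spikes in a block of $n$ steps to its last step. A synapse would then deliver at most $b+\ell$ bits per block, and counting in bins would be optimal up to a constant factor.

## 5. Delay-invariant Neuronal Dynamics

We now construct neurons that meet the bound. The signGD neuron transmits the sign of a gradient in each step. Our neuron transmits a rounded gradient in each frame of $F$ steps, using a schedule code that delays cannot disturb.

**Definition 5.1. (Delay-invariant coding)** A *code of length $F$* for a finite set $V\subset\mathbb R$ consists of spike trains $e_v$ supported on $[0,F)$, a schedule $\eta$ supported on $[\Delta,F)$, and a constant $c_0$, such that
$$\sum_t\eta(t)\,e_v(t-d)=v+c_0\qquad\text{for all }v\in V,\ 0\le d\le\Delta .$$

Since $\eta$ vanishes on the first $\Delta$ steps, late spikes from a preceding frame have no effect. Codes for $V_1$ and $V_2$ can thus be concatenated into a code for $\lambda_1V_1+\lambda_2V_2$, for any reals $\lambda_1,\lambda_2$, and their lengths add. A code for $V$ also serves any subset or translate of $V$.

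**Definition 5.2. (Delay-invariant neuronal dynamics)** Take a code of length $F$ for $\{0,\dots,Q\}$ with $Q\ge9$, and translate it to cover the integers $|g|\le\lfloor Q/2\rfloor$. Set
$$\alpha_k(\tau)=R\,(2\Gamma)^k\,Q^{-\tau/2}.$$
A neuron in layer $k$ has variables $v$ and $y$, with $v(0)$ equal to its bias and $y(0)=0$. It is silent before frame $k$. For $\tau=1,2,\dots$ it computes
$$v(\tau)=v(\tau-1)-\alpha_{k-1}(\tau)\Big(\sum_t\eta(t)\,I_\tau(t)-c_0W\Big),\tag{3}$$
$$g(\tau)=\operatorname{round}\frac{y(\tau-1)-f(v(\tau))}{\alpha_k(\tau)},\qquad y(\tau)=y(\tau-1)-\alpha_k(\tau)\,g(\tau),\tag{4}$$
and emits $e_{g(\tau)}$ in frame $\tau+k-1$. Here $I_\tau$ is its current during frame $\tau+k-2$, and $W$ is the sum of its incoming weights. Equation (3) is applied to each operand. In layer 1 it is replaced by $v(\tau)=p$. An output unit runs (3) with $k=L+1$ and returns $v(\tau)$.

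Equation (4) is a rounded gradient step on $\frac12(y-f(v))^2$, the objective used by Oh & Lee (2024). Equation (3) is linear integration with precomputed coefficients, and it needs no state at the synapses.

**Theorem 5.3.** *For every network of gain $\Gamma$ and range $R$, this dynamics is well defined, and its spike trains do not depend on the kernels. After $(L+\tau-1)F$ steps, each output has error at most $R(2\Gamma)^{L+1}Q^{-\tau/2}$. In particular, error $\varepsilon<1$ is reached within*
$$LF+\frac{2F}{\log Q}\,\log\frac{R(2\Gamma)^{L+1}}{\varepsilon}\tag{5}$$
*steps.* (Proof at B.4)

It remains to find codes with a small ratio $F/\log Q$.

### 5.1. Residue Coding

The mean of a periodic sequence does not depend on its phase. We superpose combs with distinct prime periods and choose their amplitudes by the Chinese remainder theorem. The window that reads their mean grows like the sum of the periods, while the number of representable values grows like their product.

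Let $p_1,\dots,p_J$ be the first $J$ primes, with $J$ maximal subject to $\sum_i(p_i-1)\le\Delta$. Put
$$P=\prod_ip_i,\qquad \sum_r\phi_rz^r=\prod_i\big(1+z+\dots+z^{p_i-1}\big).$$
To encode $X\in\{0,\dots,P-1\}$, choose $0\le a_i<p_i$ such that $\sum_ia_iP/p_i=X+hP$ for an integer $0\le h<J$. Form
$$u(t)=J-h+\sum_ia_i\,\mathbf 1[\,p_i\mid t\,],\qquad 0\le t\le2\Delta .\tag{6}$$
The frame has $\ell+1$ blocks of length $2\Delta+1$. For $j=0,\dots,\ell$, position $t$ of block $j$ carries the $j$-th binary digit of $u(t)$ and has schedule weight $2^j\phi_{t-\Delta}$.

**Theorem 5.4.** *This is a binary code for $\{0,\dots,P-1\}$, and $\log P\ge c\sqrt{\Delta\ell}$. It yields an explicit conversion of every normalized network with latency*
$$O\big(L\Delta\ell+\sqrt{\Delta\ell}\,\log(1/\varepsilon)\big).$$
(Proof at B.5)

### 5.2. Moment Coding

Moment families give faster codes. For example, the words $1001$ and $0110$ share $\mu_0$ and $\mu_1$. The schedule $\binom t2$ therefore reads their difference as $2$ under every delay. The values of a large moment family need not form an interval, so the main work is to combine them into one.

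**Theorem 5.5.** *With $b$-bit spikes, there are codes for $\{0,\dots,Q\}$, $Q\ge9$, with each of the following properties.* (Proof at B.6)

- *(a) $F\le Cn\ell^2$ and $\log Q\ge\ell^2\sqrt{nb}$.*
- *(b) $(\log Q)/F\ge\Lambda(n,b)/(50n)$.*

## 6. Optimal Latency and Comparison

Combining the two preceding sections gives the main result.

**Theorem 6.1. (Square-root law)** *For all $L\ge1$, $1\le b\le\Delta$ and $0<\varepsilon<1/2$,*
$$c\left(L\Delta+\frac1{\ell^{3/2}}\sqrt{\frac\Delta b}\,\log\frac1\varepsilon\right)\ \le\ T^*(L,\varepsilon)\ \le\ C\left(\ell^2L\Delta+\sqrt{\frac\Delta b}\,\log\frac1\varepsilon\right).$$
*The upper bound is attained by a deterministic conversion that depends on neither the kernels nor $\varepsilon$.* (Proof at B.7)

Thus, in the worst case, telling the neurons the delays saves at most logarithmic factors. Up to the same factors, $b$-bit spikes speed up convergence by only $\sqrt b$. When $b\ge\ell$, a single combinatorial quantity determines the optimal rate up to constants.

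**Corollary 6.2.** *If $\ell\le b\le\Delta$, then for every $L$, all limit points of $\log(1/\varepsilon)/T^*(L,\varepsilon)$ as $\varepsilon\to0$ lie between $\Lambda(n,b)/(100n)$ and $42\Lambda(n,b)/n$.* (Proof at B.7)

*Table 1. Time steps per bit of precision as $\varepsilon\to0$, for binary spikes and delays up to $\Delta\ge2$.*

| Code | Steps per bit |
|---|---|
| Rate coding; sigma-delta modulation | unbounded |
| Signed schedule coding, exponential schedule | does not converge |
| Spike counts in bins | $\Theta(\Delta/\log\Delta)$ |
| Residue coding (explicit) | $O(\sqrt{\Delta\log\Delta})$ |
| Moment coding | $O(\sqrt\Delta)$ |
| Any neuron and any code | $\Omega(\sqrt\Delta/\log^{3/2}\Delta)$ |

## 7. Conclusion

We determined, up to logarithmic factors, how fast a converted SNN can compute when its synapses have unequal delays. Exponential convergence survives, and its optimal rate falls as the square root of the maximum delay. Two consequences are that (i) spike timing much finer than the delays remains usable, and (ii) schedule codes with linear integration are nearly optimal among all neuron models.

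## Appendix A. Discussions & Future Works

**Logarithmic factors.** Our bounds on the convergence rate differ by a factor $\ell^{3/2}$. For $b\ge\ell$, Corollary 6.2 reduces the exact order to estimating $\Lambda(n,b)$. A similar logarithmic gap separates the classical bounds on the largest order of an integer polynomial of bounded height (Bombieri & Vaaler, 1987; Borwein et al., 1999).

**Calibrated synapses.** The lower bound concerns worst-case networks, and it allows arbitrary neurons but no changes to the synapses. If each pure delay is measured and each synapse retuned, one can pad all delays to $\Delta$, and the penalty in rate disappears. The square-root law is the cost of doing without such calibration.

**Hardware implementability.** The constructions assume noiseless integration, kernels that stay fixed during inference, and a frame counter shared by the neurons. Like the signGD neuron, ours evaluates $f$ internally. Residue coding runs in time polynomial in $\Delta$, whereas moment coding is an existence result. Constants are not optimized, and with binary spikes our bounds improve on counting in bins only for large $\Delta$. We report no experiments.

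## Appendix B. Mathematical Proofs

### B.1. Proof of Lemma 4.1

**(a)** Let $A(z)=\sum_tA_tz^t$ have order $m$. If $\beta>\nu$, the bound $m<\nu$ suffices, so assume $\beta\le\nu$. After dividing by a power of $z$, we have $A_0\ne0$. Since $A$ has order $m$, we have $\sum_tA_tg(t)=0$ for every polynomial $g$ of degree less than $m$.

Let $M=\lceil\sqrt{8\nu/\beta}\,\rceil$, and let $\mathsf T_M$ be the Chebyshev polynomial of degree $M$. Put
$$h(t)=\frac{\nu\,\big(1-\mathsf T_M(1-2t/\nu)\big)}{2M^2t},\qquad g(t)=h(t)^{\beta+2}\prod_{i=1}^{\beta}\Big(1-\frac ti\Big).$$
The polynomial $h$ has degree $M-1$. It satisfies $h(0)=1$ and $0\le h(t)\le\beta/(8t)$ on $(0,\nu]$. Thus $g(0)=1$ and $g(1)=\dots=g(\beta)=0$. For integers $t>\beta$, the product has absolute value $\binom{t-1}\beta\le(et/\beta)^\beta$.

If $m>\deg g$, we obtain the contradiction
$$1\le|A_0|\le2^\beta\sum_{t>\beta}\Big(\frac{et}\beta\Big)^\beta\Big(\frac\beta{8t}\Big)^{\beta+2}\le\Big(\frac e4\Big)^\beta\frac\beta{64}<1 .$$
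Hence $m\le\deg g\le\beta+3\beta\sqrt{8\nu/\beta}\le10\sqrt{\nu\beta}$.

**(b)** Form a tree whose nodes at depth $j$ are the classes of words with equal $\mu_0,\dots,\mu_{j-1}$. Its leaves, at depth $\nu$, are the $2^{\nu\beta}$ individual words. Every node has at most $2^{\Lambda}$ children. If a node at depth $j$ has two children, the difference of two of its words has order exactly $j$. Branching therefore occurs at no more than $K$ depths, and $2^{\nu\beta}\le2^{K\Lambda}$.

**(c)** By (a), $K\le11\sqrt{\nu\beta}$, so (b) gives the lower bound on $\Lambda$. In particular, a largest family has at least two words. Its index $m$ is the order of their difference, so $m+1\le11\sqrt{\nu\beta}$. Finally,
$$0\le\mu_m\le(2^\beta-1)\binom\nu{m+1}<H:=2^\beta\nu^{m+1},$$
and the family has at most $H$ members. ∎

### B.2. Proof of Theorem 4.2

**The network.** Apply Lemma 4.1 with $\nu=n$. Choose polynomials $B_1,\dots,B_K$ from it, with orders $m_1<\dots<m_K\le m:=\lfloor10\sqrt{n\beta}\rfloor$. The polynomials $1$ and $1-z$ show that $K\ge2$. Also $K\le n\le2^\beta$ and $\beta\le n$.

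Define integer polynomials of degree at most $\Delta$ by
$$C_{ji}=\frac{B_i}{(1-z)^{m_j}}\quad(i\ge j),\qquad C_{ji}=0\quad(i<j).$$
Then $c_j:=C_{jj}(1)$ is a nonzero integer, and $C_{ji}(1)=0$ for $i\ne j$. Exact division by $1-z$ takes partial sums of the coefficients, so it multiplies their $\ell^1$ norm by at most $n$. Hence $\|C_{ji}\|_1<Z:=2^\beta n^{m+1}$.

Hidden unit $i$ computes $\mathrm{ReLU}(x_i)=x_i$. With $U=1+z+\dots+z^\Delta$, its synapse to output $j$ has kernel
$$\kappa_{ji}=\frac{U+C_{ji}/Z}{2nK}.$$
All coefficients lie in $(0,1/(nK))$, so the network is normalized. Its outputs are
$$o_j(x)=\frac{n\sigma+c_jx_j/Z}{2nK},\qquad \sigma=\sum_ix_i .\tag{7}$$

**A short summary of the spikes.** Let $N=\lfloor1/(8n^2Z\varepsilon)\rfloor$, and suppose for now that $N\ge1$. Draw the $x_i$ independently and uniformly from $\{0,1/N,\dots,(N-1)/N\}$, independently of the seed $\xi$.

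Let $S_i(z)=\sum_{t<T}s_i(t)z^t$ be the train of hidden neuron $i$. It is a function of $(x_i,\xi)$. In the ring $\mathbb R[z]/(z^T)$, put
$$S=\sum_iS_i,\qquad Y=\sum_iB_iS_i,\qquad G=(S,Y,\sigma).$$
The coefficients of $S$ are integers in $[0,2^{2\beta})$. Those of $Y$ are integers of absolute value less than $Kn2^{\beta+b}\le2^{4\beta}$. The sum $\sigma$ takes at most $KN$ values. The entropy of $G$ therefore satisfies
$$\mathsf H(G)\le7\beta T+\log(KN).\tag{8}$$

**Successive cancellation.** The element $1-z$ is invertible in $\mathbb R[z]/(z^T)$. By (1), the current at output $j$ is
$$\sum_i\kappa_{ji}S_i=\frac1{2nK}\left(US+\frac{(1-z)^{-m_j}}{Z}\Big(Y-\sum_{i<j}B_iS_i\Big)\right).$$
This current, and hence the value returned by output $j$, is determined by $(G,x_1,\dots,x_{j-1},\xi)$.

Given $\sigma$, distinct values of $x_j$ give values of (7) that differ by at least $1/(2n^2ZN)\ge4\varepsilon$. Rounding the returned value thus recovers $x_j$ with probability at least $2/3$. Fano's inequality gives
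$$\mathsf H(x_j\mid G,x_1,\dots,x_{j-1},\xi)\le1+\tfrac13\log N .$$
By the chain rule and (8),
$$K\log N=\mathsf H(x\mid\xi)\le7\beta T+\log(KN)+K+\tfrac K3\log N .$$
Since $2K/3-1\ge K/6$, Lemma 4.1(b) yields
$$\log N\le\frac{42\beta T}K+12\le\frac{42\Lambda(n,\beta)}n\,T+12 .$$

**Conclusion.** Whether or not $N\ge1$, we have $1/\varepsilon\le16n^2Z\max(N,1)$. Moreover,
$$\log(16n^2Z)=4+\beta+(m+3)\log n\le18\,\ell\sqrt{n\beta}.$$
This proves the first inequality in (2). The second follows from $\Lambda(n,\beta)\le12\ell\sqrt{n\beta}$ and $\beta\le b\ell$. ∎

### B.3. Proof of Corollary 4.3

**(Pure delays)** In the network of B.2, replace hidden unit $i$ by $n$ copies $(i,d)$, all reading $x_i$. Connect copy $(i,d)$ to output $j$ with weight $\kappa_{ji}[d]$ and delay $d$. The copies emit the same train. The currents and ANN outputs are therefore those of B.2, and its proof applies.

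**(Schedule codes)** In the network of B.2, let hidden neuron $i$ emit $s_{x_i}$. Let output $j$ return $\sum_{t<T}\eta(t)I(t)+c_0\sum_i\kappa_{ji}(1)$. Its error is at most $\varepsilon\sum_{i,d}\kappa_{ji}[d]\le\varepsilon$, so Theorem 4.2 applies. ∎

### B.4. Proof of Theorem 5.3

Suppose the presynaptic neurons of a unit emit $e_{g_i}$ in some frame. By (1) and Definition 5.1, the current in that frame satisfies
$$\sum_t\eta(t)I(t)=\sum_i\sum_d\kappa_i[d]\,(g_i+c_0)=\sum_iw_ig_i+c_0W .$$
Thus (3) maintains $v(\tau)=\text{bias}+\sum_iw_iy_i(\tau)$ exactly, for all kernels. Layer $k-1$ emits its $\tau$-th train in frame $\tau+k-2$, so $v(\tau)$ is available when layer $k$ needs it.

Let $a$ be the ANN activation of a unit in layer $k$. We prove by induction on $k$, and then on $\tau$, that $|y(\tau)-a|\le\alpha_k(\tau)$ and that every $g(\tau)$ can be encoded. For $\tau=0$ the bound follows from $|a|\le R$.

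For $\tau\ge1$, the bound for the previous layer gives
$$|f(v(\tau))-a|\le\Gamma\alpha_{k-1}(\tau)=\alpha_k(\tau)/2 .$$
For $k=1$ the left side is zero. Rounding in (4) gives $|y(\tau)-f(v(\tau))|\le\alpha_k(\tau)/2$, which proves the error bound. Furthermore,
$$|g(\tau)|\le\frac{\alpha_k(\tau-1)+\alpha_k(\tau)/2}{\alpha_k(\tau)}+\frac12=\sqrt Q+1\le\lfloor Q/2\rfloor$$
for $Q\ge9$. This completes the induction.

After frame $L+\tau-1$, each output has error at most $\Gamma\alpha_L(\tau)\le R(2\Gamma)^{L+1}Q^{-\tau/2}$. Taking the least $\tau$ for which the right side is at most $\varepsilon$ gives (5). ∎

### B.5. Proof of Theorem 5.4

By the Chinese remainder theorem, there are $0\le a_i<p_i$ with $\sum_ia_iP/p_i\equiv X\pmod P$. The sum lies in $[0,JP)$, so $0\le h<J$. Also
$$0\le u(t)\le J+\sum_i(p_i-1)\le2\Delta<2^{\ell+1},$$
so $\ell+1$ binary digits suffice.

The sequence $\phi$ is supported on $[0,\Delta]$ and has sum $P$. Its generating polynomial has the factor $1+\dots+z^{p_i-1}$. Its sum over any residue class modulo $p_i$ is therefore $P/p_i$.

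Under a delay $d\le\Delta$, positions $\Delta,\dots,2\Delta$ of a block receive only spikes sent in that block. Adding the blocks with weights $2^j$ reassembles $u$. By (6), the schedule reads
$$\sum_r\phi_r\,u(r+\Delta-d)=(J-h)P+\sum_ia_i\frac P{p_i}=X+JP .$$
This is Definition 5.1 with $c_0=JP$.

Maximality of $J$ and Chebyshev's bound $p_i\le Ci\log(i+1)$ give $\Delta\le CJ^2\log(J+1)$. In particular $\log(J+1)\ge c\ell$. Since $P\ge(J+1)!$,
$$\log P\ge cJ\log(J+1)\ge c\sqrt{\Delta\ell}.$$
Concatenating four frames as digits in base $P$ gives $Q=P^4-1\ge15$ and $F\le C\Delta\ell$. The latency follows from (5). ∎

### B.6. Proof of Theorem 5.5

We first turn moment families into codes, and then turn irregular value sets into intervals.

**Lemma B.1.** *Let $\nu\le n$ and $\beta\le b$, and let $H$ be as in Lemma 4.1(c). Some set $V\subset\{0,\dots,H-1\}$ of size $2^{\Lambda(\nu,\beta)}$ has a code of length at most $5n$.*

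*Proof.* Take a largest moment family, with index $m$, and let $u^\circ$ be its word of least $\mu_m$. To send a word $u$ of the family, stay silent for $\Delta$ steps, then send $u$ and $u^\circ$, each padded with zeros to length $2n$. At position $t$ of the two padded blocks, use the weights $\binom tm$ and $-\binom tm$, respectively.

Under a delay $d\le\Delta$, each word stays inside its block. By Vandermonde's identity, the schedule reads
$$\sum_t(u_t-u^\circ_t)\binom{t+d}m=\sum_{j=0}^m\binom d{m-j}\big(\mu_j(u)-\mu_j(u^\circ)\big)=\mu_m(u)-\mu_m(u^\circ).$$
These values form the set $V$. ∎

The case $\nu=\beta=1$ gives $V=\{0,1\}$. By concatenation, $\{0,\dots,2^j-1\}$ has a *plain binary code* of length at most $5nj$.

**Lemma B.2.** *Let $V\subset\{0,\dots,H-1\}$ have a code of length $F_V$, and let $\{0,\dots,Q\}$ have a code of length $F$. Suppose $q>H$ is prime, $|V|^r\ge q$, and $Q\ge4rH$. Then $\{0,\dots,\lceil qQ/2\rceil\}$ has a code of length $F+2rF_V$.*

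*Proof.* We use the collision argument behind the leftover hash lemma (Impagliazzo et al., 1989). Put $M=|V|^r$, and draw $\lambda$ uniformly from $\{0,\dots,q-1\}^r$. Distinct $v,v'\in V^r$ are distinct modulo $q$, so $\lambda\cdot v\equiv\lambda\cdot v'$ with probability $1/q$. Some $\lambda$ therefore has at most
$$M+M(M-1)/q<2M^2/q$$
ordered colliding pairs, counting equal pairs. By Cauchy–Schwarz, $E=\{\lambda\cdot v:v\in V^r\}$ meets more than $q/2$ residue classes. Hence $D=E+E$ meets every class. The set $D$ lies in $[0,2rqH]$ and has a code of length $2rF_V$.

For an integer $X\in[2rqH,qQ]$, choose $\delta\in D$ with $\delta\equiv X\pmod q$. Then $(X-\delta)/q\in\{0,\dots,Q\}$. So $q\{0,\dots,Q\}+D$ contains all integers of this interval, whose length is $q(Q-2rH)\ge qQ/2$. Concatenation and translation finish the proof. ∎

**Proof of (a).** Lemma B.2 needs an initial interval longer than $H$. We obtain one by applying the lemma to families of increasing size.

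Let $s_*=\lfloor\sqrt{nb}\rfloor$. For an integer $1\le s\le s_*$, set $\beta=\min(b,s)$ and $\nu=\lceil s^2/\beta\rceil$. Then $\nu\le n$ and $s^2\le\nu\beta\le2s^2$. Lemmas 4.1(c) and B.1 give a code of length at most $5n$ for a set $V_s$ with
$$|V_s|\ge2^{s/11},\qquad H\le2^{17s\ell}.$$
Take $r=352\ell$ and, by Bertrand's postulate, a prime $q\in(2^{30s\ell+1},2^{30s\ell+2}]$. Then
$$|V_s|^r\ge2^{32s\ell}\ge q,\qquad 4rH\le1408\,\ell\,2^{17s\ell}\le2^{30s\ell}.$$
So whenever $Q\ge2^{30s\ell}$, Lemma B.2 replaces $Q$ by $2^{30s\ell}Q$ at a cost of $O(n\ell)$ steps. Call this a round of size $s$. Afterwards $Q\ge2^{60s\ell}$, which permits a round of any size up to $\min(2s,s_*)$.

Start from a plain binary code for $Q=2^{30\ell}$. Perform rounds of sizes $1,2,4,\dots$ not exceeding $s_*$. There are at most $\ell+1$ of them, because $s_*\le n$. Then perform $\ell$ rounds of size $s_*$. The total length is $O(n\ell^2)$, and $\log Q\ge30s_*\ell^2\ge\ell^2\sqrt{nb}$.

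**Proof of (b).** Take $V$ from Lemma B.1 with $(\nu,\beta)=(n,b)$, and write $\Lambda=\Lambda(n,b)$. Fix a prime $q>\max(H,4)$. Since $q>|V|$, the integer $r=\lceil(\log q)/\Lambda\rceil$ is at most $2(\log q)/\Lambda$.

Start from a plain binary code with $Q\ge\max(9,4rH)$, and apply Lemma B.2 repeatedly. Each application increases $\log Q$ by at least $\frac12\log q$ and increases $F$ by at most $20n(\log q)/\Lambda$. After enough applications, $(\log Q)/F\ge\Lambda/(50n)$. ∎

### B.7. Proofs of Theorem 6.1 and Corollary 6.2

**Upper bound.** Use Theorem 5.5(a) in (5), with $\Gamma=R=1$. Then $F\le Cn\ell^2$ and $F/\log Q\le C\sqrt{n/b}$. The term $(L+1)\sqrt{n/b}$ is absorbed by $\ell^2L\Delta$.

**Lower bound.** First consider a chain of $L$ ReLU units and one output, with all weights equal to $1$ and all delays equal to $\Delta$. The output current before time $L\Delta$ does not depend on the input. The inputs $0$ and $1$ must be distinguished when $\varepsilon<1/2$, so
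$$T^*\ge L\Delta+1\ge n .$$

Next extend the network of Theorem 4.2 to depth $L$ by placing a chain of $L-1$ ReLU units before each hidden unit. The train of the last hidden neuron in chain $i$ still depends only on $(x_i,\xi)$, so (2) holds. Together with $T^*\ge n$, this gives
$$T^*\ge c\,\ell^{-3/2}\sqrt{\Delta/b}\,\log(1/\varepsilon).$$
Averaging the two lower bounds proves Theorem 6.1.

**Corollary 6.2.** If $b\ge\ell$, then $\beta=b$ in (2). Its first inequality shows that $T^*\to\infty$ as $\varepsilon\to0$, and that every limit point is at most $42\Lambda(n,b)/n$. Theorem 5.5(b) and (5) show that every limit point is at least $(\log Q)/(2F)\ge\Lambda(n,b)/(100n)$. ∎
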